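# A short proof of local convergence of the Gauss-Newton-Kurchatov method under generalized Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

Shakhno and Yarmola proved a local convergence theorem for the Gauss-Newton-Kurchatov method, assuming full rank and a small residual at the solution together with generalized Lipschitz conditions. We give a short self-contained proof with the same radius and the same error constants. One scalar product replaces the perturbation analysis of the inverse normal matrix. It gives a contraction factor below one on the whole ball, so no auxiliary lemmas, reduction of the radius or majorizing sequences are needed. The argument also yields a convergence criterion that involves no upper bound for the Jacobian.

*Key words and phrases:* nonlinear least squares, Gauss-Newton-Kurchatov method, local convergence, divided difference, generalized Lipschitz condition.

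2020 *Mathematics Subject Classification:* 65H10, 65F20, 49M15.

## Introduction

Fitting a nonlinear model to data usually leads to minimizing the squared norm of a residual. For a smooth residual the standard tool is the Gauss-Newton method [3]. Replacing the Jacobian by a central divided difference gives a method of Kurchatov type [5].

The two can be combined for the problem

$$\min_{x\in D}\tfrac12\|H(x)\|^2,\qquad H=F+G:D\subseteq\mathbb R^n\to\mathbb R^m,\quad m\ge n, \tag{1}$$

in which $D$ is open and convex, $F$ is continuously differentiable and $G$ is continuous. The result is the Gauss-Newton-Kurchatov method of Shakhno [6]:

$$A_k=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\qquad x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TH(x_k),\quad k\ge0. \tag{2}$$

Its local convergence was studied in [1,6] with Lipschitz constants, and by Shakhno and Yarmola [7, Theorem 1] under generalized Lipschitz conditions. A secant analogue is treated in [2].

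The proofs in [1,7] compare $A_k^TA_k$ with its value at the solution, apply the Banach lemma, and multiply separate bounds for $(A_k^TA_k)^{-1}$ and $A_k^T$. At the stated radius this leads to a two-term recurrent inequality whose coefficients add up to exactly one, which alone does not force convergence. The argument is completed in [1] by repeating the estimates on a smaller ball and solving a majorizing linear recurrence. The paper [7] refers to monographs for this step, and also uses three lemmas on integral means.

In this paper we reprove [7, Theorem 1] by estimating $\|A_k(x_{k+1}-x^*)\|$ directly from the normal equations, where $x^*$ is the solution. This requires only the triangle and Cauchy-Schwarz inequalities. The resulting coefficients add up to less than one at the stated radius itself. A single estimate therefore gives the error bound, the invariance of the ball and the convergence.

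Some ingredients are known. The splittings used to obtain (11) below are those of [1,7]. The form of (12), with the residual divided by the square of a lower singular value bound, is familiar from the perturbation theory of linear least squares [9]. For the smooth Gauss-Newton method, radii independent of the norm of the Jacobian were obtained in [4] from perturbation theorems for pseudoinverses. No result of these papers is assumed here.

## 1 Local convergence analysis

Vectors carry the Euclidean norm and operators the induced norms. The open ball in $\mathbb R^n$ with center $x^*$ and radius $r$ is denoted by $\Omega(x^*,r)$. Divided differences of the first and second order are understood as in [7]. We use only the relations

$$G(x,y)(x-y)=G(x)-G(y), \tag{3}$$

$$G(2x-y,y)-G(x,x)=\big(G(2x-y,y,x)-G(x,y,x)\big)(x-y). \tag{4}$$

Relation (4) is the one used in [7, formula (11)] and [1, formula (20)]. It is the difference of the two recursion formulas

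$$G(2x-y,y)-G(x,y)=G(2x-y,y,x)(x-y),\qquad G(x,x)-G(x,y)=G(x,y,x)(x-y).$$

Generalized Lipschitz conditions go back to Wang [8]. Let $L,M,N$ be positive nondecreasing functions on $[0,2R]$, let $B,\alpha>0$ and $\eta\ge0$. Define the following functions of $r\in(0,R]$:

$$\begin{aligned}
a&=\frac1r\Big(\int_0^rL(u)\,du+\int_0^{2r}M(u)\,du\Big)=\int_0^1\big(L(rt)+2M(2rt)\big)\,dt,\\
b&=\frac1r\Big(\frac1r\int_0^rL(u)u\,du+\int_0^{r}M(u)\,du\Big)=\int_0^1\big(tL(rt)+M(rt)\big)\,dt,\\
c&=\frac1{2r}\int_0^{2r}N(u)\,du=\int_0^1N(2rt)\,dt,\\
\delta&=ar+4cr^2,\qquad \varepsilon=br+4cr^2.
\end{aligned} \tag{5}$$

In this notation the functions $T$, $g$ and $q$ of [7] are

$$T=\alpha+\delta,\qquad g=\frac{B}{1-B(2\alpha+\delta)\delta},\qquad q=B\Big(T\varepsilon+(2\alpha+\delta)\delta+\frac{\eta\delta}{r}\Big)-1.$$

**Theorem 1** (Shakhno and Yarmola [7]). *Let $x^*\in D$ solve (1), let $G$ have divided differences of the first and second order, satisfying (3) and (4), and put $A_*=F'(x^*)+G(x^*,x^*)$. Assume that $A_*^TA_*$ is invertible and*

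$$\|(A_*^TA_*)^{-1}\|\le B,\qquad \|A_*\|\le\alpha,\qquad \|H(x^*)\|\le\eta.$$

*For $x,y,u,v\in D$ and $x^\tau=x^*+\tau(x-x^*)$, $0\le\tau\le1$, assume that*

$$\|F'(x)-F'(x^\tau)\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(t)\,dt, \tag{6}$$

$$\|G(x,y)-G(u,v)\|\le\int_0^{\|x-u\|+\|y-v\|}M(t)\,dt, \tag{7}$$

$$\|G(u,x,y)-G(v,x,y)\|\le\int_0^{\|u-v\|}N(t)\,dt \tag{8}$$

*whenever the integrals are defined. Let $r_*\in(0,R]$ satisfy $q(r_*)=0$ and $\Omega(x^*,3r_*)\subseteq D$.*

*Then for any $x_{-1},x_0\in\Omega(x^*,r_*)$ all iterates (2) exist, lie in $\Omega(x^*,r_*)$ and tend to $x^*$. With $\rho_k=\|x_k-x^*\|$ and $\theta_k=\|x_k-x_{k-1}\|$, they satisfy*

$$\rho_{k+1}\le C_1\rho_k+C_2\theta_k^2+C_3\rho_k^2+C_4\rho_k\theta_k^2,\qquad k\ge0, \tag{9}$$

*where $C_1=g\eta a$, $C_2=g\eta c$, $C_3=gTb$ and $C_4=gTc$ are evaluated at $r_*$.*

*Proof.* Take $r=r_*$ and put $\sigma=B^{-1/2}$, $\gamma=\sigma-\delta$. The eigenvalues of $A_*^TA_*$ lie in $[\sigma^2,\alpha^2]$, so $\sigma\le\alpha$ and $\|A_*v\|\ge\sigma\|v\|$ for all $v$. The equation $q(r)=0$ says that

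$$1/g=\sigma^2-(2\alpha+\delta)\delta=T\varepsilon+\eta\delta/r>0.$$

Hence $0<\gamma<T$ and $\gamma^2>\sigma^2-2\alpha\delta>1/g$. It follows that

$$\frac1{\gamma^2}<g,\qquad \frac1\gamma<gT,\qquad \kappa:=\frac{\varepsilon}{\gamma}+\frac{\eta\delta}{r\gamma^2}<g\Big(T\varepsilon+\frac{\eta\delta}{r}\Big)=1. \tag{10}$$

By (3) and (7), $G$ is differentiable at $x^*$ with derivative $G(x^*,x^*)$. Since $x^*$ is an interior minimum point of $\|H\|^2$, we have $A_*^TH(x^*)=0$.

Suppose that $x=x_k$ and $y=x_{k-1}$ lie in $\Omega(x^*,r)$. Then $2x-y\in\Omega(x^*,3r)$, so $A=A_k$ is defined. Write $\rho=\rho_k<r$, $\theta=\theta_k<2r$, and

$$\Delta=G(2x-y,y)-G(x,x),\qquad w=A(x-x^*)-H(x)+H(x^*).$$

By the definition of $A$, the Newton-Leibniz formula and (3),

$$\begin{aligned}
A-A_*&=F'(x)-F'(x^*)+G(x,x)-G(x^*,x^*)+\Delta,\\
w&=\Big(\int_0^1\big(F'(x)-F'(x^\tau)\big)\,d\tau+G(x,x)-G(x,x^*)+\Delta\Big)(x-x^*).
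\end{aligned}$$

For a nondecreasing function $K$ and $0\le p\le p'$ we have $\int_{\tau p}^{p}K(u)\,du=p\int_\tau^1K(pt)\,dt\le p\int_\tau^1K(p't)\,dt$. Thus (4) and (8) give $\|\Delta\|\le c\theta^2$. In the same way (6), (7) and the equality $\int_0^1\!\int_\tau^1L(rt)\,dt\,d\tau=\int_0^1tL(rt)\,dt$ give

$$\|A-A_*\|\le a\rho+c\theta^2\le\delta,\qquad \|w\|\le(b\rho+c\theta^2)\rho. \tag{11}$$

In particular, $\|Av\|\ge\|A_*v\|-\delta\|v\|\ge\gamma\|v\|$ for all $v$. So $A$ is injective and $x_{k+1}$ exists.

Put $e=x_{k+1}-x^*$. Formula (2) is equivalent to $A^T\big(Ae-w+H(x^*)\big)=0$. Taking the scalar product with $e$ and using $A_*^TH(x^*)=0$, we find

$$\|Ae\|^2=\langle w,Ae\rangle-\langle H(x^*),(A-A_*)e\rangle\le\Big(\|w\|+\frac\eta\gamma\|A-A_*\|\Big)\|Ae\|.$$

Since $\gamma\|e\|\le\|Ae\|$, this and (11) yield

$$\rho_{k+1}\le\frac{(b\rho_k+c\theta_k^2)\rho_k}{\gamma}+\frac{\eta(a\rho_k+c\theta_k^2)}{\gamma^2}, \tag{12}$$

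which implies (9) by the first two inequalities in (10).

Finally, let $s=\max\{\rho_k,\rho_{k-1}\}<r$. As $\theta_k\le2s$, we have $b\rho_k+c\theta_k^2\le\varepsilon$ and $a\rho_k+c\theta_k^2\le\delta s/r$. So (12) gives $\rho_{k+1}\le\kappa s<r$. By induction, all iterates exist, lie in $\Omega(x^*,r)$ and satisfy

$$\rho_k\le\kappa^{k/2}r,\qquad k\ge-1. \tag{13}$$

Therefore $x_k\to x^*$. □

The proof of the theorem is now complete. The rest of this section records two by-products and two comments on the hypotheses.

**Corollary 1.** *If the hypotheses of Theorem 1 hold with $\eta=0$, then the R-order of convergence is at least two. More precisely, $\rho_k\le r_*\omega^{2^k}$, where $\omega=\max\{\rho_0/r_*,\,(\rho_{-1}/r_*)^2\}<1$.*

*Proof.* Put $t_k=\rho_k/r_*<1$. By (12) and (10),

$$t_{k+1}\le\frac{br_*t_k+4cr_*^2\max\{t_k,t_{k-1}\}^2}{\gamma}\,t_k\le t_k\max\{t_k,t_{k-1}^2\}.$$

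The bound $t_k\le\omega^{2^k}$ holds for $k=-1,0$, and follows for all $k$ by induction. □

**Theorem 2.** *Keep the hypotheses of Theorem 1, except those involving $\alpha$ or $r_*$. Let $r\in(0,R]$ satisfy $\Omega(x^*,3r)\subseteq D$ and*

$$\gamma=B^{-1/2}-\delta>0,\qquad \kappa=\frac\varepsilon\gamma+\frac{\eta\delta}{r\gamma^2}<1.$$

*Then for any $x_{-1},x_0\in\Omega(x^*,r)$ all iterates (2) exist, lie in $\Omega(x^*,r)$ and satisfy (12) and (13).*

*Proof.* In the proof of Theorem 1, the number $\alpha$ and the function $q$ served only to show that $\gamma>0$ and $\kappa<1$, and to pass from (12) to (9). The rest applies unchanged. □

For constant $L,M,N$ both theorems apply with $a=L+2M$, $b=L/2+M$ and $c=N$.

**Remark 1.** By (5), the functions $a,b,c$ are positive, continuous and nondecreasing. Hence $q$ is continuous and strictly increasing, with $q(0+)=B\eta a(0+)-1$. So $q$ has at most one zero in $(0,R]$, and has one exactly when $B\eta a(0+)<1$ and $q(R)\ge0$. The statement in [7] also lists the condition $\eta a(R)<1$, which is not needed once $r_*$ is given.

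**Remark 2.** Relation (4), which [7] uses without comment, has to be part of the meaning of a second-order divided difference. The one-sided rule $G(u,v,z)(v-z)=G(u,v)-G(u,z)$ would not suffice.

To see this, take $F(\xi)=(\xi_1,\xi_2,1/4)^T$ and $G(\xi)=(0,0,\xi_1\xi_2)^T$ on $\mathbb R^2$. Let the matrices $G(u,v)$ and $G(u,v,z)h$ have last rows $(v_2,u_1)$ and $(h_2,0)$ respectively, and zeros elsewhere. The one-sided rule and all hypotheses except (4) hold with $x^*=0$, $\eta=1/4$ and $B=\alpha=L=M=N=R=1$. For $x_0=0$ and $x_{-1}=(0,t)^T$ with small $t>0$ we get $\rho_1=t/(4+4t^2)$, which exceeds the bound $C_2t^2$ in (9).

## 2 Numerical results

We evaluate the factor $\kappa$ for the test problem of [7].

**Example 1.** *Let $D=(-1,1)$, $\lambda>0$, $\lambda|\mu|\le1$, and*

$$F(x)=(x+\mu,\ \lambda x^3+x-\mu,\ 0)^T,\qquad G(x)=(0,\ 0,\ \lambda|x^3-1|-\lambda)^T.$$

On $D$ we have $\|H(x)\|^2=2\mu^2+2x^2+2\lambda x^3(x-\mu)+2\lambda^2x^6\ge2\mu^2$, so $x^*=0$ is a solution. As in [7], one may take $B=1/2$, $\alpha=\sqrt2$, $\eta=\sqrt2|\mu|$, $L=6\lambda$, $M=3\lambda$ and $N=\lambda$. Then

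$$\delta=12\lambda r+4\lambda r^2,\qquad \varepsilon=6\lambda r+4\lambda r^2.$$

Table 1 lists the radius $r_*$ of Theorem 1 and a larger radius $r$ allowed by Theorem 2. In the second row, $r$ is limited by the inclusion $\Omega(0,3r)\subseteq D$.

| $\lambda$ | $\mu$ | $r_*$ | $\kappa(r_*)$ | $r$ | $\kappa(r)$ |
|---|---|---|---|---|---|
| 0.35 | 0 | 0.1076 | 0.26 | 1/5 | 0.92 |
| 0.1 | 0.3 | 0.2676 | 0.67 | 1/3 | 0.86 |

Table 1. Radii and contraction factors (the factors are rounded up).

## 3 Conclusions

The theorem of Shakhno and Yarmola, with its original radius and constants, follows from the two Lipschitz estimates (11) and one scalar product. Under its hypotheses the same computation gives the explicit rate (13) on the whole ball, and R-order at least two when $\eta=0$. It also gives the criterion of Theorem 2, which allows larger radii in both test cases of [7].
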